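# The topology of the feasible domain in multidimensional control problems with polyconvex gradient restrictions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The subject of this paper is the set of feasible points of a Dieudonné-Rashevsky type problem. Let $n,m\geqslant 2$ and $m<p<\infty$. Let $\Omega\subset\mathbb R^m$ be the closure of a bounded, connected, strongly Lipschitz domain, and let $\mathrm P\subset\mathbb R^{n\times m}$ be compact. The problem reads

$$(\mathrm P)\quad F(x)=\int_\Omega f(s,x(s),Jx(s))\,ds\longrightarrow\inf!\,;\quad x\in\mathcal B(\Omega,\mathrm P)\,;\tag{1.1}$$

$$\mathcal B(\Omega,\mathrm P)=\big\{\,x\in W^{1,p}_0(\Omega,\mathbb R^n)\ \big|\ Jx(s)\in\mathrm P\ \text{ for almost all } s\in\Omega\,\big\}\,.\tag{1.2}$$

In [Wagner 13], existence and optimality conditions are studied for a *polyconvex* restriction set. The restriction is lifted to the space of minors, where it becomes convex, and the nonconvexity is moved into additional equations. This suggests asking how much of the convex picture survives for the set (1.2) itself. For convex $\mathrm P$, it is convex. *For polyconvex $\mathrm P$, is it at least connected, and what can its topology be?* The question matters for local methods, since a separated part of the feasible domain carries a local minimizer of its own.

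The answer is a dichotomy. If $\Omega$ is star-shaped, then $\mathcal B(\Omega,\mathrm P)$ is empty or contractible for every compact polyconvex $\mathrm P$. On the other hand, for $n\geqslant m^2+5m+12$ we construct *one* compact, semialgebraic, polyconvex set $\mathrm P$, with the origin in its interior, which has the following property. *On every domain that is not star-shaped, $\mathcal B(\Omega,\mathrm P)$ has infinitely many connected components, and every nonempty compact polyhedron is homeomorphic to a retract of it.* Infinitely many components are obtained already for $n\geqslant m^2+5m$. Smaller target dimensions, in particular $n=m$, are not covered.

The first half of the dichotomy is Alexander's trick, and no novelty is claimed for it. Scaling also underlies the uniqueness theorems for equilibria and local minimizers with affine boundary values on star-shaped domains.[01] In the opposite direction, the disconnected classes of maps with affine boundary values that we know from the literature come from the topology of $\Omega$, as do the twists of an annulus.[02] They give nothing on a U-shaped planar region. The examples of non-uniqueness on balls in [03] use non-affine boundary values. The obstruction found here is geometric, and it is present on contractible domains as well.

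We build a compactly supported "cell" whose core can only be translated and dilated within the restriction. Overlapping cells lock together into a rigid crystal. If $\Omega$ is not star-shaped, a crystal which nearly fills $\Omega$ cannot shrink away without crossing the boundary. Finally, the cells carry labels, and relations between neighbouring labels encode a given polyhedron. This last step follows the spirit of the universality theorems for linkages.[04] The analysis of the cell adapts known techniques for elliptic differential inclusions,[05] and it is given in full.

*Section 2* collects the facts about polyconvex sets and domains. In *Section 3*, we construct the cell and prove its rigidity (Proposition 3.8.). *Section 4* states the main result first for $m=2$, and then states and proves it in general (Theorem 4.2.). In *Section 5*, we apply it to local minimizers of (P) and of penalized problems.

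**Notations.**

$B(s,r)$ is an open ball, $e_1,\dots,e_m$ are the unit vectors, $|\cdot|$ is the Euclidean norm, and $\mathfrak o$ is the zero matrix or function. $T(v)$ is the vector of all minors of $v$, and $T_2v$ is the vector of those of order two. Feasible functions are extended by zero to Lipschitz functions on $\mathbb R^m$. We use two topologies on $\mathcal B(\Omega,\mathrm P)$: that of uniform convergence, and the finer one of the $W^{1,p}$-norm. The first is meant unless otherwise stated. $\Omega$ is *star-shaped* if there is $y\in\Omega$ with $y+t(\Omega-y)\subseteq\Omega$ for all $0\leqslant t\leqslant1$. A set $Z\subset\mathbb Z^m$ is *connected* if any two of its points are joined in $Z$ by steps $\pm e_l$.

---

[01] [Knops/Stuart 84], [Taheri 03], [Bevan 11].

[02] [John 72], [Post/Sivaloganathan 97], [Taheri 05].

[03] [Spadaro 09] and the preprint [Non-uniqueness 26].

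[04] [Kapovich/Millson 02].

[05] For ellipticity expressed by minors, see [Šverák 93]; for the blow-up argument, [Evans 86]. Unique continuation is derived from doubling properties in [De Philippis/Guerra/Tione 23], and our auxiliary maps are $\delta$-monotone in the sense of [Kovalev 07]. A rigid polyconvex set is built from the gradient range of a map in [Guerra/Tione 26], for the purpose of producing a singular minimizer.

## 2. Polyconvex sets and feasible domains.

### a) Polyconvex sets.

A set $\mathrm P\subset\mathbb R^{n\times m}$ is *polyconvex* if $\mathrm P=\{v\mid T(v)\in\mathrm Q\}$ for a convex set $\mathrm Q$. If $\mathrm P$ is compact, one may take the compact set $\mathrm Q=\operatorname{co}T(\mathrm P)$.[06]

**Definition 2.1. (Hull with respect to minors of order two)** *For a compact set $\Sigma$ of matrices, let*

$$\mathrm Q(\Sigma)=\operatorname{co}\{(u,T_2u)\mid u\in\Sigma\}\,,\qquad\Sigma^\sharp=\{v\mid(v,T_2v)\in\mathrm Q(\Sigma)\}\,.\tag{2.1}$$

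*A finitely supported probability measure $\mu$ on $\Sigma$ represents $v$ if $\int(u,T_2u)\,d\mu(u)=(v,T_2v)$.*

The set $\Sigma^\sharp$ is compact and polyconvex, and it contains $\Sigma$. If $\Sigma$ is semialgebraic, so is $\Sigma^\sharp$, by the theorems of Carathéodory and Tarski-Seidenberg. If $\mu$ represents $v$ and some rows are deleted, the image measure represents the remaining submatrix. For a linear combination $N$ of minors of order two and a fixed matrix $v_0$, the expression $N(u-v_0)$ is affine in $(u,T_2u)$. Hence

$$\int N(u-v_0)\,d\mu(u)=N(v-v_0)\,.\tag{2.2}$$

### b) The feasible domain.

We use two standard facts.[07] Minors of gradients are weak\*-continuous along bounded sequences in $W^{1,\infty}$. Further, $\int T(Jx)\,ds=\mathfrak o$ for compactly supported Lipschitz functions $x$.

**Lemma 2.2. (Compactness)** *Let $\mathrm P$ be compact and polyconvex. If $x_j\in W_0^{1,\infty}(\Omega,\mathbb R^n)$ and $\operatorname{dist}(Jx_j,\mathrm P)\to0$ in $L^\infty(\Omega)$, then a subsequence converges uniformly to an element of $\mathcal B(\Omega,\mathrm P)$. In particular, $\mathcal B(\Omega,\mathrm P)$ is compact.*

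**Proof.** A subsequence converges uniformly and weak\* in $W^{1,\infty}$ to some $x$. The distance of $T(Jx_j)$ from the compact convex set $\mathrm Q=\operatorname{co}T(\mathrm P)$ tends to zero uniformly. Hence the weak\* limit $T(Jx)$ takes its values in $\mathrm Q$. ∎

**Proposition 2.3. (Star-shaped domains)** *If $\Omega$ is star-shaped and $\mathrm P$ is compact and polyconvex, then $\mathcal B(\Omega,\mathrm P)$ is empty or contractible, in both topologies.*

**Proof.** If $x$ is feasible, then $T(\mathfrak o)$ is the mean value of $T(Jx)$. Thus it belongs to $\mathrm Q$, and $\mathfrak o\in\mathrm P$. Let $\Omega$ be star-shaped with respect to $y$, and put

$$x_t(s)=t\,x\big(y+(s-y)/t\big)\,,\quad0<t\leqslant1\,;\qquad x_0=\mathfrak o\,.\tag{2.3}$$

Then $x_t$ vanishes outside $\Omega$, and $Jx_t\in\mathrm P$ a. e. For $t>0$, the map $(t,x)\mapsto x_t$ is continuous in both topologies, by the continuity of dilations. Continuity at $t=0$ follows from $\|x_t\|_\infty=t\,\|x\|_\infty$ and $\|Jx_t\|_p^p=t^m\|Jx\|_p^p$. ∎

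### c) Domains which are not star-shaped.

**Lemma 2.4. (Lattice sets which cannot shrink)** *If $\Omega$ is not star-shaped, there is $\tau\in(0,1)$ with the following property. For every $V\in\mathbb N$ and all sufficiently small $\ell>0$, there is a finite connected set $Z\subset\mathbb Z^m$ such that*

*1) $B(\ell z,\ell)\subset\Omega$ for all $z\in Z$;*

*2) $Z$ contains a square $\{z_0+ie_1+je_2\mid1\leqslant i,j\leqslant V\}$;*

*3) no translate of $\tau\ell Z$ is contained in $\Omega$.*

**Proof.** Suppose that for every $\tau\in(0,1)$ a translate of $\tau\Omega$ lies in $\Omega$. The corresponding contraction has a fixed point $y_\tau\in\Omega$, and iteration gives $y_\tau+\tau^i(\Omega-y_\tau)\subseteq\Omega$ for all $i\in\mathbb N$. Choose $\tau_j\to1$ with $y_{\tau_j}\to y$. Every $t\in(0,1)$ is a limit of powers $\tau_j^{i_j}$, so $\Omega$ is star-shaped with respect to $y$. This is a contradiction. We fix $\tau$ such that no translate of $\tau\Omega$ lies in $\Omega$.

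There is $\delta>0$ such that no translate of $\tau E$ lies in $\Omega$ whenever $E\subset\Omega$ is $\delta$-dense in $\Omega$. Otherwise we would have $y_j+\tau E_j\subset\Omega$ with $(1/j)$-dense sets $E_j$, and an accumulation point $y$ of the $y_j$ would satisfy $y+\tau\Omega\subseteq\Omega$.

Choose a compact connected set $E_0\subset\operatorname{int}\Omega$ which contains a ball and is $(\delta/2)$-dense in $\Omega$. Let $Z$ consist of those $z$ for which the cube $\ell\,(z+[-\frac12,\frac12]^m)$ meets $E_0$. The cubes containing a given point are linked through common faces, so $Z$ is connected together with $E_0$. For small $\ell$, assertions 1) and 2) hold and $\ell Z$ is $\delta$-dense, which gives 3). ∎

---

[06] [Dacorogna 08], Definition 7.2. and Theorem 7.4.; [Wagner 13], Lemmata 2.4. and 2.5.

[07] [Dacorogna 08], Theorems 8.20. and 5.20.

## 3. A rigid cell.

### a) Construction of the cell.

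Put $r_0=0.55$, $r_1=0.6$, $r_2=0.65$ and $r_3=0.7$. Choose a nonincreasing, piecewise polynomial function $\theta\in C^2(\mathbb R)$ which equals $1$ precisely on $(-\infty,r_2^2]$ and vanishes on $[r_3^2,\infty)$. Let $\chi(s)=\theta(|s|^2)$. Consider the $k=m(m+5)/2$ polynomials

$$s_i\,,\quad s_is_j\ \ (i\leqslant j)\,,\quad|s|^2s_i\,.\tag{3.1}$$

Let $\Phi\colon\mathbb R^m\to\mathbb R^k$ be the vector of their products with $\chi$, and let $A=J\Phi$.

For a polynomial $q$ in the span of (3.1) and $v\in\mathbb R^{k\times m}$, we denote by $v[q]\in\mathbb R^m$ the corresponding combination of the rows of $v$. Thus $A(s)[q]=\nabla(\chi q)(s)$. For a symmetric matrix $M$, put $q_M(s)=\frac12\,s\cdot Ms$, and let $Hv=v[q_I]$. Then

$$A(s)[q_M]=Ms\,,\qquad HA(s)=s\qquad\text{for }|s|\leqslant r_2\,.\tag{3.2}$$

In this section, $c$ and $C$ are positive constants depending only on $m$ and $\theta$.

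**Lemma 3.1. (Algebraic properties of the cell)** *There is $\kappa>0$ such that the sets $\Sigma_0=A(\mathbb R^m)\cup\{|v|\leqslant\kappa\}$ and $\mathrm P_0=\Sigma_0^\sharp$ have the following properties for every $a$ with $|a|\leqslant r_1$.*

*1) There are a matrix $L_a\in\mathbb R^{m\times k}$ and a linear combination $N_a$ of minors of order two, both with coefficients bounded by $C$, such that for all $v\in\mathrm P_0$ and all unit vectors $\nu$, the difference $\bar v=v-A(a)$ satisfies*

$$\nu\cdot(L_a\bar v)\,\nu\geqslant c\,|\bar v|^2\,,\qquad|L_a\bar v|\leqslant C\,|\bar v|^2\,;\tag{3.3}$$

$$N_a(\bar v)\geqslant c\,|\bar v|^2\,;\tag{3.4}$$

$$|\,\bar v-DA(a)\,H\bar v\,|\leqslant C\,|\bar v|^2\,.\tag{3.5}$$

*2) The Dirac measure is the only measure on $\Sigma_0$ which represents $A(a)$. Moreover, $|A(a)|>\kappa$, and $A(b)=A(a)$ implies $b=a$.*

**Proof.** • **Step 1.** *A monotone map.* The components of $\psi_a(s)=|s-a|^2(s-a)+|a|^2a$ lie in the span of (3.1). For $\varepsilon>0$, we may therefore write

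$$\Psi_a(s)=(1-\chi(s))\,s+\varepsilon\,\chi(s)\,\psi_a(s)=s+L_a\Phi(s)\,,\tag{3.6}$$

where $L_a$ depends continuously on $a$. For $|s|\leqslant r_2$, we have

$$J\Psi_a(s)=\varepsilon\,\big(\,|s-a|^2I+2\,(s-a)\otimes(s-a)\,\big)\,.\tag{3.7}$$

In particular, $J\Psi_a(a)=\mathfrak o$. Hence $L_a(v-A(a))=I+L_av$ for every $v$, and this equals $J\Psi_a(s)$ for $v=A(s)$.

The Jacobi matrix of $(1-\chi)s$ is $(1-\chi)I-2\theta'(|s|^2)\,s\otimes s\geqslant(1-\chi)I$. The symmetric part of $J(\chi\psi_a)$ is at least $(r_2-r_1)^2I$ on $|s|=r_2$. By continuity, it is uniformly positive definite on some annulus $r_2\leqslant|s|\leqslant r_2'$ with $r_2'>r_2$. For $|s|\geqslant r_2'$, the function $1-\chi$ has a positive lower bound and $J(\chi\psi_a)$ is bounded. We can thus fix $\varepsilon$ so small that $\nu\cdot J\Psi_a(s)\nu\geqslant c$ for all $|s|\geqslant r_2$ and $|a|\leqslant r_1$. Then we fix $\kappa$ such that $|L_av|\leqslant1/2$ for $|v|\leqslant\kappa$. On the set

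$$\Sigma_1=A(\{|s|\geqslant r_2\})\cup\{|v|\leqslant\kappa\}\,,$$

we obtain

$$\nu\cdot(L_a\bar v)\,\nu\geqslant c\,,\quad\text{and consequently}\quad c\leqslant|\bar v|\leqslant C\,.\tag{3.8}$$

In particular, $A(a)\notin\Sigma_1$. Together with (3.2), this proves the last two assertions of 2).

• **Step 2.** *The inequalities on $\Sigma_0$.* On $\Sigma_1$, (3.3) and (3.5) follow from (3.8). For $v=A(s)$ with $|s|\leqslant r_2$, we have $H\bar v=s-a$, so $|\bar v|$ is comparable with $|s-a|$. Here (3.3) follows from (3.7), and (3.5) is Taylor's formula.

Let $N_a'(\bar v)$ be the upper left minor of order two of $L_a\bar v$. A $(2,2)$-matrix whose symmetric part is at least $\gamma I$, $\gamma\geqslant0$, has determinant at least $\gamma^2$. So $N'_a(\bar v)\geqslant0$ on $\Sigma_0$ and $N'_a(\bar v)\geqslant c$ on $\Sigma_1$.

Let $N''(\bar v)$ be the sum over $i<j$ of the determinants formed from the rows $\bar v[(s_i^2-s_j^2)/2]$, $\bar v[s_is_j]$ and the columns $i,j$. For $v=A(s)$ with $|s|\leqslant r_2$, such a determinant equals $(s_i-a_i)^2+(s_j-a_j)^2$. Thus $N''(\bar v)=(m-1)\,|s-a|^2$. Since $N''$ is bounded on bounded sets, $N_a=N_a'+\varepsilon'N''$ satisfies (3.4) on $\Sigma_0$ for a small $\varepsilon'>0$. It is a combination of minors by the Cauchy-Binet formula.

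• **Step 3.** *Passage to the hull.* Let $\mu$ represent $v\in\mathrm P_0$. By Jensen's inequality, Step 2 and (2.2),

$$c\,|\bar v|^2\leqslant c\int|u-A(a)|^2\,d\mu(u)\leqslant N_a(\bar v)\leqslant C\,|\bar v|^2\,.\tag{3.9}$$

This proves (3.4) and the first assertion of 2). The expressions to be estimated in (3.3) and (3.5) are affine in $v$. We integrate the inequalities of Step 2 with respect to $\mu$ and use (3.9). ∎

### b) Integral estimates.

**Definition 3.2. (Cells)** *A Lipschitz function $w\colon\mathbb R^m\to\mathbb R^k$ is admissible if $Jw\in\mathrm P_0$ a. e. It has a cell at $(y,t)\in\mathbb R^m\times(0,\infty)$ if*

$$Jw(s)=A\big((s-y)/t\big)\quad\text{for almost all }s\in B(y,tr_0)\,.\tag{3.10}$$

*The ball $B(y,tr_0)$ is called the core of the cell.*

For admissible $w$, we denote by $\mathcal E(s_0,r,a)$ the mean value of $|Jw-A(a)|^2$ over $B(s_0,r)$.

**Lemma 3.3. (Caccioppoli and doubling inequalities)** *For admissible $w$, $|a|\leqslant r_1$ and $b\in\mathbb R^k$,*

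$$\mathcal E(s_0,r,a)\leqslant C\,r^{-m-2}\int_{B(s_0,2r)}|\,w(s)-A(a)s-b\,|^2\,ds\,;\tag{3.11}$$

$$\mathcal E(s_0,2r,a)\leqslant C\,\mathcal E(s_0,r,a)\,.\tag{3.12}$$

**Proof.** Let $u=w-A(a)s-b$. Take a cut-off function $\varphi$ for $B(s_0,r)\subset B(s_0,2r)$ with $|\nabla\varphi|\leqslant2/r$. We have $\int N_a(J(\varphi u))\,ds=0$ and $N_a(u\otimes\nabla\varphi)=0$. So (3.4) yields

$$c\int\varphi^2|Ju|^2\,ds\leqslant C\int\varphi\,|Ju|\,|u|\,|\nabla\varphi|\,ds\,,$$

and (3.11) follows.

Now put $\Psi=L_au$. By (3.3), $\operatorname{div}\Psi$ is comparable with $|Ju|^2$. Since $m\geqslant2$, there is also a constant $\gamma>0$ such that

$$\operatorname{div}\Psi-\nu\cdot J\Psi\,\nu\geqslant\gamma\,\operatorname{div}\Psi\quad\text{a. e., for all unit vectors }\nu\,.\tag{3.13}$$

It suffices to prove a doubling inequality for $D(r)=\int_{B(s_0,r)}\operatorname{div}\Psi\,ds$. As (3.13) is preserved by mollification, we may assume that $\Psi$ is smooth. Let $\nu$ now be the outer normal. Differentiating $D(r)=\int_{\partial B(s_0,r)}\Psi\cdot\nu$, we find

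$$\frac{m-1}{r}\,D(r)=\int_{\partial B(s_0,r)}\big(\operatorname{div}\Psi-\nu\cdot J\Psi\,\nu\big)\geqslant\gamma\,D'(r)\,.$$

Hence $D(2r)\leqslant2^{(m-1)/\gamma}D(r)$. ∎

**Lemma 3.4. (Homotheties)** *Let $h$ be an integrable vector field on a ball in $\mathbb R^m$ such that $Mh$ is a gradient for every constant symmetric matrix $M$. Then $h(s)=h_0+h_1s$ with $h_0\in\mathbb R^m$ and $h_1\in\mathbb R$.*

**Proof.** The choice $M=e_i\otimes e_i$ shows that the $i$-th component of $h$ depends only on $s_i$. The choice $M=e_i\otimes e_j+e_j\otimes e_i$ shows that the derivatives of the $i$-th and the $j$-th component agree. They depend on different variables, so they are constant. ∎

**Lemma 3.5. (Decay)** *There are $\vartheta\in(0,\frac12)$ and $\delta_0,C_0>0$ with the following property. If $w$ is admissible, $|a|\leqslant(r_0+r_1)/2$ and $\mathcal E(s_0,r,a)\leqslant\delta_0$, then there is $a'$ with $|a'|\leqslant r_1$ and*

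$$|a'-a|\leqslant C_0\,\mathcal E(s_0,r,a)^{1/2}\,,\qquad\mathcal E(s_0,\vartheta r,a')\leqslant\tfrac14\,\mathcal E(s_0,r,a)\,.\tag{3.14}$$

**Proof.** By rescaling, let $s_0=0$ and $r=1$. The case $\mathcal E=0$ is trivial. Consider any sequence $(w_j,a_j)$ with $0<\varepsilon_j^2=\mathcal E_j(0,1,a_j)\to0$. It suffices to prove (3.14) along a subsequence, with $\vartheta$ and $C_0$ independent of the sequence.

Put $u_j=(w_j-A(a_j)s-b_j)/\varepsilon_j$, where $b_j$ is chosen to make the mean value over $B(0,1)$ zero. Along a subsequence, $a_j\to a$ and $u_j\to u$, weakly in $W^{1,2}(B(0,1))$ and strongly in $L^2$. By (3.5),

$$|\,Ju_j-DA(a_j)\,HJu_j\,|\leqslant C\,\varepsilon_j\,|Ju_j|^2\to0\quad\text{in }L^1\,.$$

Thus $Ju=DA(a)\,h$ with $h=HJu$. By (3.2), $Ju[q_M]=Mh$, so Lemma 3.4. gives $h=h_0+h_1s$. The $L^2$-bound for $Ju$ yields $|h_0|+|h_1|\leqslant C_0$ with a universal $C_0$. Consequently,

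$$|\,u(s)-u(0)-(DA(a)h_0)\,s\,|\leqslant C\,|s|^2\,.$$

Put $a_j'=a_j+\varepsilon_jh_0$. Then $|a'_j|\leqslant r_1$ for large $j$, and $(A(a_j')-A(a_j))/\varepsilon_j\to DA(a)h_0$. Inequality (3.11), applied with $a_j'$ and $b=b_j+\varepsilon_ju(0)$, gives

$$\limsup_{j\to\infty}\ \varepsilon_j^{-2}\,\mathcal E_j(0,\vartheta,a_j')\leqslant C\,\vartheta^2\,.$$

Here $C$ depends neither on $\vartheta$ nor on the sequence. We choose $\vartheta$ with $C\vartheta^2<1/4$. ∎

### c) Rigidity.

**Proposition 3.6. (Local rigidity)** *There is $\delta_1>0$ with the following property. If $w$ is admissible, $|a|\leqslant r_0$ and $\mathcal E(s_0,r,a)\leqslant\delta_1$, then $Jw=A(h)$ a. e. on $B(s_0,r/2)$. Here $h(s)=h_0+h_1s$ with $h_1\in\mathbb R$, and $|h|\leqslant r_1$ on this ball.*

**Proof.** For $s\in B(s_0,r/2)$, we have $\mathcal E(s,r/2,a)\leqslant2^m\delta_1$. Choose $\delta_1$ such that $2^m\delta_1\leqslant\delta_0$ and $2C_0(2^m\delta_1)^{1/2}\leqslant(r_1-r_0)/2$. Then Lemma 3.5. can be iterated. It yields points $a_0=a,a_1,a_2,\dots$ with

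$$\mathcal E(s,\vartheta^ir/2,a_i)\leqslant4^{-i}\,2^m\delta_1\,,\qquad|a_{i+1}-a_i|\leqslant2^{-i}\,C_0\,(2^m\delta_1)^{1/2}\,.$$

They converge to a point $h(s)$ with $|h(s)|\leqslant r_1$, and $Jw(s)=A(h(s))$ at every Lebesgue point of $Jw$. By (3.2), $h=HJw$ and $Jw[q_M]=Mh$ a. e. Now Lemma 3.4. applies. ∎

**Proposition 3.7. (Unique continuation)** *If $w$ is admissible and the equation in (3.10) holds a. e. on a nonempty open subset of $B(y,tr_0)$, then $w$ has a cell at $(y,t)$.*

**Proof.** Put $h(s)=(s-y)/t$. Let $G$ be the largest open subset of $B(y,tr_0)$ on which $Jw=A(h)$ a. e., and suppose that $G\neq B(y,tr_0)$. Take $s_1\in G$ close to a boundary point of $G$ within $B(y,tr_0)$. The largest ball $B(s_1,\rho)\subseteq G$ then has a boundary point $s_0\in B(y,tr_0)\setminus G$. Let $a=h(s_0)$.

For $r\leqslant\rho$, there is a ball $B(s_r,r)\subseteq B(s_1,\rho)$ with $s_0$ on its boundary. On it, $|Jw-A(a)|\leqslant Cr/t$. Since $B(s_0,r)\subset B(s_r,2r)$, the doubling inequality gives

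$$\mathcal E(s_0,r,a)\leqslant2^m\,\mathcal E(s_r,2r,a)\leqslant C\,r^2/t^2\,.$$

For small $r$, Proposition 3.6. shows that $Jw=A(\tilde h)$ near $s_0$ with an affine $\tilde h$. On an open part of $B(s_1,\rho)$, we have $\tilde h=HJw=h$. Hence $\tilde h=h$ and $s_0\in G$, a contradiction. ∎

**Proposition 3.8. (Persistence of cells)** *Let $w_j$ and $w$ be admissible, and let $w_j\to w$ uniformly.*

*1) If $w_j$ has a cell at $(y_j,t_j)$ and $(y_j,t_j)\to(y,t)$ with $t>0$, then $w$ has a cell at $(y,t)$.*

*2) If $w$ has a cell at $(y,t)$, then $w_j$ has a cell at some $(y_j,t_j)$ for all large $j$, with $(y_j,t_j)\to(y,t)$.*

**Proof.** We have $Jw_j\to Jw$ weak\*, which proves 1).

For 2), note that $|w(s)-w(y)-A(0)(s-y)|\leqslant C\,|s-y|^2/t$ on the core. For $2r\leqslant tr_0$, inequality (3.11) gives $\limsup_j\mathcal E_j(y,r,0)\leqslant Cr^2/t^2$. Fix $r$ so small that this is less than $\delta_1$. For large $j$, Proposition 3.6. yields $Jw_j=A(h_j)$ on $B(y,r/2)$, where $h_j=HJw_j$ is affine with a scalar slope.

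The functions $h_j$ converge weak\* to $(s-y)/t$, so their coefficients converge. Thus $h_j(s)=(s-y_j)/t_j$ for large $j$, with $(y_j,t_j)\to(y,t)$. Proposition 3.7. extends the identity to the whole core. ∎

## 4. The topology of the feasible domain.

### a) The result in the special case $m=2$.

**Theorem 4.1. (Planar domains)** *There is a compact polyconvex set $\mathrm P\subset\mathbb R^{26\times2}$ with $\mathfrak o\in\operatorname{int}\mathrm P$ such that $\mathcal B(\Omega,\mathrm P)$ is contractible for every star-shaped $\Omega\subset\mathbb R^2$. For every other $\Omega\subset\mathbb R^2$, it has infinitely many components and contains every nonempty compact polyhedron, up to homeomorphism, as a retract.*

For example, the feasible domain is contractible on an L-shaped polygon. On a U-shaped polygon, it retracts onto copies of the projective plane and of spheres of all dimensions.

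### b) Statement of the theorem in the general case.

**Theorem 4.2. (Dichotomy for the feasible domain)** *Let $m\geqslant2$ and $n\geqslant m^2+5m+12$. There is a compact, semialgebraic, polyconvex set $\mathrm P\subset\mathbb R^{n\times m}$ with $\mathfrak o\in\operatorname{int}\mathrm P$ such that the following holds in both topologies, for every $\Omega\subset\mathbb R^m$ which is the closure of a bounded, connected, strongly Lipschitz domain.*

*1) If $\Omega$ is star-shaped, then $\mathcal B(\Omega,\mathrm P)$ is contractible.*

*2) Let $\Omega$ not be star-shaped, and let $Y_1,Y_2,\dots$ be nonempty compact polyhedra. Then there are pairwise disjoint sets $\mathcal C_j$, open and closed in $\mathcal B(\Omega,\mathrm P)$, and continuous maps*

$$\iota_j\colon Y_j\to\mathcal C_j\,,\qquad\rho_j\colon\mathcal C_j\to Y_j\qquad\text{with}\quad\rho_j\circ\iota_j=\mathrm{id}\,.\tag{4.1}$$

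*In particular, $\mathcal B(\Omega,\mathrm P)$ has infinitely many components, and each $Y_j$ is homeomorphic to a retract of it.*

*If only $n\geqslant m^2+5m$ is assumed, there is a set $\mathrm P$ with the same properties, except that 2) is asserted only for one-point sets $Y_j$.*

Together with Proposition 2.3., this gives a characterization of star-shaped domains.

**Corollary 4.3.** *Let $m\geqslant2$ and $n\geqslant m^2+5m$. Then $\Omega$ is star-shaped iff $\mathcal B(\Omega,\mathrm P)$ is connected for every compact polyconvex set $\mathrm P\subset\mathbb R^{n\times m}$ containing $\mathfrak o$.*

### c) Proof of the dichotomy.

**Proof of Theorem 4.2.** • **Sketch of the proof.** Part 1) is Proposition 2.3. For Part 2), we define $\mathrm P$ from two families of labelled cells (Step 1). Overlapping cells lock together (Steps 2 and 3). The functions containing a jammed crystal form an open and closed set, which retracts onto the space of labellings (Step 4). It then remains to choose the labels (Steps 5 and 6).

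• **Step 1.** *The set* $\mathrm P$. Let $X\subset\mathbb R^d$ be a nonempty compact set of *labels*, and let $R_1,\dots,R_m\subseteq X\times X$ be closed relations. Assume that these sets are semialgebraic and that $n\geqslant2(k+2d)$. For $\xi\in X$, put

$$\Phi_\xi(s)=\big(\,\Phi(s),\ \chi(s)\,s_1\,\xi,\ \chi(s)\,s_2\,\xi\,\big)\in\mathbb R^{k+2d}\,,\qquad A_\xi=J\Phi_\xi\,.\tag{4.2}$$

In a matrix $v\in\mathbb R^{n\times m}$, we single out two blocks $v^0,v^1$ of $k+2d$ rows each. The first $k$ rows of a block form its *geometric part*. The same terms are used for functions. Let $\Sigma$ consist of

(α) all matrices with $|v|\leqslant\kappa$;

(β) the matrices with blocks $(A_\xi(a),\mathfrak o)$ or $(\mathfrak o,A_\xi(a))$, where $a\in\mathbb R^m$ and $\xi\in X$;

(γ) the matrices with blocks $(A_\xi(a),A_\eta(a-e_l))$ or $(A_\eta(a-e_l),A_\xi(a))$, where $a\in\mathbb R^m$, $1\leqslant l\leqslant m$ and $(\xi,\eta)\in R_l$.

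In (β) and (γ), any remaining rows are zero. The set $\Sigma$ is compact and semialgebraic. We put $\mathrm P=\Sigma^\sharp$. This set is compact, semialgebraic and polyconvex, and $\mathfrak o\in\operatorname{int}\mathrm P$.

The geometric parts of elements of $\Sigma$ lie in $\Sigma_0$. Hence both geometric parts of any $x\in\mathcal B=\mathcal B(\Omega,\mathrm P)$ are admissible in the sense of Definition 3.2.

• **Step 2. Lemma 4.4.** *Let $v\in\mathrm P$.*

*1) If the geometric part of $v^i$ is $A(a)$ with $|a|<r_0$, then $v^i=A_\xi(a)$ for a unique $\xi\in X$.*

*2) If this holds for both blocks, with data $(a^0,\xi^0)$ and $(a^1,\xi^1)$, then for some $l$ either $a^0-a^1=e_l$ and $(\xi^0,\xi^1)\in R_l$, or $a^1-a^0=e_l$ and $(\xi^1,\xi^0)\in R_l$.*

**Proof.** Let $\mu$ represent $v$. By Lemma 3.1., 2), every $u$ in the support of $\mu$ has $A(a)$ as the geometric part of $u^i$. By the same lemma, $u$ is not of type (α), and $u^i=A_{\xi(u)}(a)$ with some $\xi(u)\in X$.

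The last $2d$ rows of $u^i$ are $\xi_j(u)\,e_1$ and $\xi_j(u)\,e_2$, $1\leqslant j\leqslant d$. The minor formed from such a pair of rows and the first two columns is $\xi_j(u)^2$. Since $\mu$ represents $v$, we get

$$\int\xi_j(u)^2\,d\mu(u)=\Big(\int\xi_j(u)\,d\mu(u)\Big)^2\,.$$

So $\xi(u)$ is constant on the support of $\mu$, and $u^i=v^i$ there. This proves 1).

In the situation of 2), any $u$ in the support has the same two blocks as $v$. It must be of type (γ). The blocks determine their points and labels uniquely, and the assertion follows. ∎

• **Step 3.** *Crystals.* Let $Z\subset\mathbb Z^m$ be finite and connected, and let $\pi(z)\in\{0,1\}$ be the parity of $z_1+\dots+z_m$. Denote by $\Lambda(Z)\subseteq X^Z$ the compact set of *labellings*, that is, of maps $\lambda\colon Z\to X$ with

$$(\lambda(z),\lambda(z+e_l))\in R_l\quad\text{whenever }z,\,z+e_l\in Z\,.$$

We call $(y,t)$ a *placement* of $Z$ in $x\in\mathcal B$ if, for every $z\in Z$, the geometric part of $x^{\pi(z)}$ has a cell at $(y+tz,t)$. Since $r_0>1/2$, the cores belonging to neighbouring points of $Z$ overlap.

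**Lemma 4.5.** *1) A placement $(y,t)$ of $Z$ in $x$ determines a unique $\lambda\in\Lambda(Z)$ such that*

$$Jx^{\pi(z)}(s)=A_{\lambda(z)}\big((s-y)/t-z\big)\quad\text{a. e. on }B(y+tz,tr_0)\,,\quad z\in Z\,.\tag{4.3}$$

*All these cores are contained in $\Omega$.*

*2) Let $x_j\to x$ in $\mathcal B$, and let $(y,t)$ be a placement in $x$. For large $j$, there are placements $(y_j,t_j)\to(y,t)$ in $x_j$, and their labellings converge to that of $(y,t)$.*

*3) Two placements in the same function coincide if their cores belonging to one and the same $z\in Z$ intersect.*

**Proof.** 1) By Lemma 4.4., 1), equation (4.3) holds with a label $\xi(s)\in X$ in place of $\lambda(z)$. Both $\xi_j(s)\,e_1$ and $\xi_j(s)\,e_2$ are gradients on the core, so $\xi$ is constant there. On the overlap of neighbouring cores, Lemma 4.4., 2) gives the required relation. Finally, $Jx\neq\mathfrak o$ a. e. on a core, whereas $Jx=\mathfrak o$ on the open set $\mathbb R^m\setminus\Omega$.

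2) For every $z\in Z$ and large $j$, Proposition 3.8. provides a cell in the block $\pi(z)$ of $x_j$ at some $(y_{z,j},t_{z,j})\to(y+tz,t)$. Let $z$ and $z'=z+e_l$ belong to $Z$. For large $j$, the two cores overlap. By Lemma 4.4., 2), the affine function

$$(s-y_{z,j})/t_{z,j}-(s-y_{z',j})/t_{z',j}$$

takes its values in $\{\pm e_1,\dots,\pm e_m\}$ a. e. on the overlap. It is therefore constant. It converges to $e_l$, so it equals $e_l$ for large $j$. This means $t_{z',j}=t_{z,j}$ and $y_{z',j}=y_{z,j}+t_{z,j}\,e_l$. As $Z$ is connected, the cells form a placement.

On a fixed small ball around $y+tz$, the components of the label of $z$ are constant entries of $Jx_j$. They converge because $Jx_j\to Jx$ weak\*.

3) Apply $H$ to the geometric part on the intersection. This gives $(s-y)/t=(s-y')/t'$ on an open set. ∎

• **Step 4.** *Jammed crystals.* Let $\Omega$ not be star-shaped, and take $\tau$, $\ell$ and $Z$ from Lemma 2.4. We call a placement *large* if $t\geqslant\tau\ell$. Every placement satisfies $y+tZ\subset\Omega$. By Lemma 2.4., 3), we therefore have

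$$t>\tau\ell\quad\text{for every large placement.}\tag{4.4}$$

Let $\mathcal C$ be the set of all $x\in\mathcal B$ which contain exactly one large placement of $Z$. Let $\rho(x)\in\Lambda(Z)$ be its labelling. Note that $\mathfrak o\notin\mathcal C$.

**Proposition 4.6.** *The set $\mathcal C$ is open and closed in $\mathcal B$, and $\rho$ is continuous. There is a map $\iota\colon\Lambda(Z)\to\mathcal C$, continuous in the $C^1$-norm, with $\rho\circ\iota=\mathrm{id}$ and $\|\iota(\lambda)\|_\infty\leqslant C\ell$. Here $C$ does not depend on $\ell$ or $Z$.*

**Proof.** Let $x_j\to x$ in $\mathcal B$. We use two facts.

(i) Any sequence of large placements in the $x_j$ has a subsequence which converges to a large placement in $x$. Indeed, the parameters are bounded since the cores lie in $\Omega$, and Proposition 3.8., 1) applies.

(ii) Every large placement in $x$ is a limit of large placements in the $x_j$, by Lemma 4.5., 2) and (4.4).

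Suppose that all $x_j$ belong to $\mathcal C$. Then $x$ has at least one large placement by (i), and at most one by (ii). So $\mathcal C$ is closed.

Suppose that $x\in\mathcal C$. By (ii), $x_j$ has a large placement for large $j$. If infinitely many $x_j$ had two different ones, both would converge along a subsequence to the placement in $x$, by (i). This contradicts Lemma 4.5., 3). So $\mathcal C$ is open. The continuity of $\rho$ follows from Lemma 4.5., 2).

For $\lambda\in\Lambda(Z)$, define $x=\iota(\lambda)$ by

$$x^i(s)=\ell\sum_{z\in Z,\ \pi(z)=i}\Phi_{\lambda(z)}(s/\ell-z)\,,\qquad i=0,1\,,\tag{4.5}$$

with all remaining components zero. By Lemma 2.4., 1), the support of $x$ lies in $\operatorname{int}\Omega$. Since $1<2r_3<\sqrt2$, the supports of two different terms can meet only if the lattice points are neighbours. These have opposite parity. Hence $Jx$ is everywhere of type (β) or (γ), and $x\in\mathcal B$. The norm bound and the continuity in $\lambda$ are clear.

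The pair $(0,\ell)$ is a large placement in $x$ with labelling $\lambda$. To see that it is the only one, let a geometric part of $x$ have a cell at $(y',t')$. Its continuous gradient equals $A(0)$ at $y'$. By Lemma 3.1., 2), we get $y'\in\ell Z$, and applying $H$ near $y'$ gives $t'=\ell$. Thus any placement $(y,t)$ satisfies $t=\ell$ and $y+\ell Z\subseteq\ell Z$. Since $Z$ is finite, $y=0$. ∎

• **Step 5.** *Choice of the labels.* Let $d=3$. For $(\alpha,\beta,\gamma)\in[0,1]^3$, consider the four equations

$$\alpha=\beta\,,\qquad\alpha\beta=0\,,\qquad\gamma=\alpha\,,\qquad\gamma=1\,.\tag{4.6}$$

Number the subsets of this list by $\sigma=1,\dots,16$. A label of *type* $\sigma$ is a point $(\alpha+2\sigma,\beta,\gamma)$ such that $(\alpha,\beta,\gamma)\in[0,1]^3$ satisfies the equations in the subset $\sigma$. Let $X$ consist of all these labels and the *blank* label $0\in\mathbb R^3$, which forms a type of its own. The type is a locally constant function on $X$.

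Every pair containing a blank label belongs to all $R_l$. For other pairs, with coordinates $(\alpha,\beta,\gamma)$ and $(\alpha',\beta',\gamma')$, we define

$$R_1\colon\ \beta'=\beta\,,\ \ \gamma'=\gamma+\alpha'\,;\qquad R_2\colon\ \alpha'=\alpha\,;\qquad R_l\colon\ \text{no condition for }l\geqslant3\,.\tag{4.7}$$

These data are compact and semialgebraic, and $2(k+2d)=m^2+5m+12$.

**Lemma 4.7.** *For every nonempty compact polyhedron $Y$, there is $V\in\mathbb N$ with the following property. If $Z$ contains a square as in Lemma 2.4., 2), then an open and closed subset $\Lambda_Y\subseteq\Lambda(Z)$ is homeomorphic to $Y$.*

**Proof.** Triangulate $Y$ and pass to the barycentric subdivision, with vertices $1,\dots,V$. There, a set of vertices spans a simplex iff its members are pairwise joined by edges. Hence $Y$ is homeomorphic to

$$\Big\{\,\omega\in[0,1]^V\ \Big|\ \sum_i\omega_i=1\,,\ \ \omega_i\omega_j=0\text{ if }i\neq j\text{ are not joined}\,\Big\}\,.\tag{4.8}$$

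At the point $z_0+ie_1+je_2$ of the square, prescribe the type which contains

- $\alpha=\beta$ iff $i=j$;
- $\alpha\beta=0$ iff $i\neq j$ are not joined;
- $\gamma=\alpha$ iff $i=1$;
- $\gamma=1$ iff $i=V$.

At all other points of $Z$, prescribe the blank label. The labellings with these types form an open and closed set $\Lambda_Y$.

By (4.7), $\alpha$ depends only on $i$, and $\beta$ only on $j$. The diagonal identifies the two sequences. Thus the label at $(i,j)$ has the coordinates $(\omega_i,\omega_j,\omega_1+\dots+\omega_i)$ for some $\omega\in[0,1]^V$. The remaining equations say exactly that $\omega$ belongs to (4.8). Conversely, every such $\omega$ defines an element of $\Lambda_Y$, and the correspondence is continuous in both directions. ∎

• **Step 6.** *Conclusion.* Suppose that $\mathcal C_1,\dots,\mathcal C_{j-1}$ have been constructed and do not contain $\mathfrak o$. Their union is closed, so it has a positive distance from $\mathfrak o$. Take $V$ from Lemma 4.7. for $Y_j$. Then apply Step 4 with $\ell$ so small that the image of $\iota$ avoids this union. Put

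$$\mathcal C_j=\rho^{-1}(\Lambda_{Y_j})\setminus(\mathcal C_1\cup\dots\cup\mathcal C_{j-1})\,.$$

This set is open and closed and does not contain $\mathfrak o$. The restrictions of $\iota$ and $\rho$ give (4.1). Extending $\rho_j$ by a constant outside $\mathcal C_j$, we obtain a retraction $\iota_j\circ\rho_j$ of $\mathcal B$ onto a copy of $Y_j$.

The $W^{1,p}$-topology is finer than the uniform one, and $\iota_j$ is continuous in the $C^1$-norm. So all assertions hold in both topologies.

For $n\geqslant m^2+5m$, take $d=0$, a one-point set $X$ and $R_l=X\times X$. Then $\Lambda(Z)$ is a point, and Step 5 is omitted. ∎

### d) Remarks and generalizations.

The set $\mathrm P$ is thin near the gradients of the cores. However, any finite number of components survives a small thickening.

**Corollary 4.8. (Enlargement of the restriction set)** *Let $\mathrm P$ be one of the sets from Theorem 4.2., let $\Omega$ not be star-shaped, and let $N\in\mathbb N$. There is a neighbourhood $\mathrm U$ of $\mathrm P$ such that $\mathcal B(\Omega,\mathrm P')$ has at least $N$ components for every compact $\mathrm P'$ with $\mathrm P\subseteq\mathrm P'\subseteq\mathrm U$. One may take for $\mathrm P'$ an intersection of finitely many quasiaffine half-spaces with $\mathrm P\subset\operatorname{int}\mathrm P'$.*

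**Proof.** Split $\mathcal B(\Omega,\mathrm P)$ into $N$ nonempty compact sets with mutual distances at least $3\delta>0$. By Lemma 2.2., $\mathcal B(\Omega,\mathrm P')$ lies in the union of their $\delta$-neighbourhoods if $\mathrm U$ is small enough. It meets each of these neighbourhoods. For the last assertion, replace $\mathrm Q(\Sigma)$ in (2.1) by a sufficiently close polytope containing it in its interior. ∎

**Remark 4.9.** A retraction splits homology. Thus, for $n\geqslant m^2+5m+12$ and $\Omega$ not star-shaped, every finitely generated abelian group is a direct summand of $H_q(\mathcal B(\Omega,\mathrm P);\mathbb Z)$ for every $q\geqslant1$.

**Remark 4.10.** For $n=1$, polyconvex sets are convex, and so are their feasible domains. We do not know whether Corollary 4.3. holds for $2\leqslant n<m^2+5m$.

## 5. Application to local minimizers.

In this section, $n\geqslant m^2+5m$, and $\mathrm P=\Sigma^\sharp$ is a set from Theorem 4.2. We use two classical semicontinuity results.[08] Integrals with a continuous integrand, polyconvex in the gradient, are sequentially weak\* lower semicontinuous in $W^{1,\infty}$. If the integrand depends only on the gradient, is nonnegative and grows at most quadratically, the same holds for weak convergence in $W^{1,2}$.

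### a) The control problem.

**Proposition 5.1. (Local minimizers for every objective)** *Let $\Omega$ not be star-shaped. For every continuous integrand $f(s,\xi,v)$ which is polyconvex in $v$, problem (P) has infinitely many local minimizers with respect to the uniform norm.*

**Proof.** $F$ is lower semicontinuous on $\mathcal B(\Omega,\mathrm P)$, so it attains its minimum on each of the disjoint compact sets $\mathcal C_j$. These sets are open in the feasible domain. ∎

This applies even to the strictly convex integrand $f=|v|^2$. On a star-shaped domain, by contrast, (2.3) shows that $\mathfrak o$ is its only local minimizer.

### b) Penalized problems.

Replacing the restriction by a smooth penalty does not remove these minimizers.

**Proposition 5.2. (Local minimizers after penalization)** *There is a smooth polyconvex function $W\geqslant0$, quadratic outside a bounded set, whose zero set is $\mathrm P$. For $K>0$, consider*

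$$F_K(x)=\int_\Omega\big(\,|Jx|^2+K\,W(Jx)\,\big)\,ds\,,\qquad x\in W_0^{1,2}(\Omega,\mathbb R^n)\,.\tag{5.1}$$

*If $\Omega$ is star-shaped, $\mathfrak o$ is the only $W^{1,2}$-local minimizer of $F_K$. Otherwise, for every $N$ and all sufficiently large $K$, the functional $F_K$ has at least $N$ local minimizers, even with respect to the $L^2$-norm.*

**Proof.** Let $\phi$ be a smooth convex function which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and is affine on $[1,\infty)$. For a dense sequence of unit vectors $U_j$, put

$$g(U)=\sum_j2^{-j}\,\phi\Big(\langle U_j,U\rangle-\max_{\mathrm Q(\Sigma)}\langle U_j,\cdot\,\rangle\Big)\,.$$

Then $g$ is smooth, convex and Lipschitz, with zero set $\mathrm Q(\Sigma)$. Let $\mathrm M$ be a mollification of the maximum function on $\mathbb R^2$. We choose it convex, nondecreasing in each argument, not smaller than the maximum, and equal to it where the arguments differ by at least $1$. Put[09]

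$$W(v)=\mathrm M\big(\,g(v,T_2v),\ C_1|v|^2-C_2\,\big)\,.$$

Take $C_1$ larger than the quadratic growth rate of $g(v,T_2v)$. Then take $C_2$ so large that the second argument is at most $-1$ on $\mathrm P$. This $W$ has the required properties.

If $\Omega$ is star-shaped, the functions (2.3) satisfy $F_K(x_t)=t^mF_K(x)$, and $x_t\to x$ in $W^{1,2}$ as $t\to1$. So a local minimizer has $F_K(x)=0$ and vanishes.

Otherwise, take $\mathcal C_1,\dots,\mathcal C_N$ from Theorem 4.2. By compactness, each $\mathcal C_j$ has an $L^2$-distance larger than some $3\delta>0$ from its complement in $\mathcal B(\Omega,\mathrm P)$. The sets

$$\mathcal N_j=\{\,x\in W_0^{1,2}(\Omega,\mathbb R^n)\mid\operatorname{dist}_{L^2}(x,\mathcal C_j)\leqslant\delta\,\}$$

are disjoint and weakly sequentially closed. Hence $F_K$ attains its minimum on $\mathcal N_j$ at some $x_{K,j}$.

Comparison with a fixed element of $\mathcal C_j$ bounds $F_K(x_{K,j})$ independently of $K$. As $K\to\infty$, the functions $x_{K,j}$ therefore remain bounded in $W^{1,2}$, and $\int W(Jx_{K,j})\,ds\to0$. By lower semicontinuity, every weak accumulation point lies in $\mathcal B(\Omega,\mathrm P)\cap\mathcal N_j=\mathcal C_j$. Consequently, $\operatorname{dist}_{L^2}(x_{K,j},\mathcal C_j)\to0$. For large $K$, the point $x_{K,j}$ is $L^2$-interior to $\mathcal N_j$ and is thus a local minimizer. ∎

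---

[08] [Dacorogna 08], Theorems 8.4. and 8.11.

[09] The same use of a smooth maximum is made in [Guerra/Tione 26], Lemma 3.3.
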